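\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Es}{\mathbf{E}^{*}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beyond Gaussian Inputs:\\ Learning Functions of Low-Degree PTFs in Polynomial Time}
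\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for all fixed $k$ and $r$, arbitrary Boolean functions of $k$ degree-$r$ polynomial threshold functions over $\R^d$ can be learned to error $\eps$ from random examples in time $(d/\eps)^{O_{k,r}(1)}$, under \emph{every product distribution}. The distribution is unknown and may be discrete, continuous or heavy-tailed. Diakonikolas, Kane, Ma, Ren and Tran recently obtained time $d^{O(k)}2^{O_k(\log^3(1/\eps))}$ for intersections of $k$ quadratic thresholds under the standard Gaussian. Our theorem makes the dependence on $1/\eps$ polynomial and drops the restrictions on the degree, the combining function and the one-dimensional marginals. The price is an exponent of $d$ that grows much faster with $k$.

The algorithm never identifies the defining polynomials. It maintains a semidefinite candidate for their product and covers the input space with small combinatorial cubes on which the candidate is nearly constant. We prove that every function that is almost harmonic for the resulting resampling operator can be fitted with polynomially many explicit features. Regression on these features either predicts the labels or yields a hyperplane separating the candidate from the true product.
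\end{abstract}

\section{Introduction}

This paper concerns the PAC learnability of Boolean functions built from a few polynomial threshold functions (PTFs). A degree-$r$ PTF is the sign of a real polynomial of degree at most $r$. Boolean combinations of boundedly many PTFs are the semialgebraic sets of bounded description complexity. They include polytopes with few facets, unions of a few ellipsoids and, on the Boolean cube, juntas.

Linear programming learns one PTF of fixed degree under any distribution. With two PTFs, a label no longer says which of them is responsible for it, and the known distribution-free algorithms take time exponential in a power of $d$ even for halfspaces~\cite{APS26,PV26}. Under Gaussian or product distributions the classical tool is polynomial regression~\cite{KOS04,KOS08,BOW10,DHK10}. Its running time has the form $d^{\mathrm{poly}(1/\eps)}$.

Diakonikolas, Kane, Ma, Ren and Tran~\cite{DKMRT26} removed $\eps$ from the exponent of $d$ in an important case. They learn intersections of $k$ degree-$2$ PTFs under the standard Gaussian in time
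\[
 d^{O(k)}\,2^{O_k(\log^3(1/\eps))}.
\]
They ask about polynomial dependence on $1/\eps$, about degrees above two, and about combining functions other than conjunction.

Their proof uses the Gaussian distribution throughout: for integration by parts, for anti-concentration, and for a central limit theorem for regular quadratics. A general product space offers none of these. On $\{0,1\}^d$, for instance, two nonzero polynomials can have product zero, and a polynomial can be exponentially smaller than its norm on half of the inputs. This suggests a broader question.
\begin{quote}
\emph{Does independence of the coordinates alone suffice to learn functions of a fixed number of fixed-degree PTFs in time polynomial in $d$ and $1/\eps$?}
\end{quote}
We prove that it does.

\subsection{Our Results and Technical Contributions}

We use the convention $\sign(0)=1$.

\begin{definition}[Functions of PTFs]
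Let $\mathcal F_{k,r}$ be the class of functions $f:\R^d\to\{\pm1\}$ of the form
$f(x)=f_0(\sign\, q_1(x),\dots,\sign\, q_k(x))$,
where $f_0:\{\pm1\}^k\to\{\pm1\}$ is arbitrary and each $q_i$ is a real polynomial of degree at most $r$.
\end{definition}

\begin{definition}[PAC learning under product distributions]
The learner receives $\eps\in(0,1/2)$ and independent examples $(x,f(x))$ with $x\sim\mu$. Both $f\in\mathcal F_{k,r}$ and the product distribution $\mu=\mu_1\times\dots\times\mu_d$ on $\R^d$ are unknown. It must output an efficiently computable $\hat f$ with $\Pr_{x\sim\mu}[\hat f(x)\ne f(x)]\le\eps$.
\end{definition}

\begin{theorem}[Main algorithmic result]\label{thm:intro}
For all $k,r\ge1$ there are a constant $C=C(k,r)$ and an algorithm that learns $\mathcal F_{k,r}$ to error $\eps$ under every product distribution on $\R^d$, with probability at least $0.99$, using $(d/\eps)^{C}$ samples and time.
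\end{theorem}

Theorem~\ref{thm:main} is the formal version, and it also tolerates an inverse-polynomial rate of adversarial label noise. There is no assumption on the marginals $\mu_i$, on the coefficients of the $q_i$, or on margins. Taking $\mu$ Gaussian, $r=2$ and $f_0=\mathrm{AND}$ gives polynomial time for the class of~\cite{DKMRT26}. The same algorithm handles the uniform and biased Boolean cubes and uniform distributions on boxes. For $r\ge2$ and these distributions, we know of no published algorithm whose exponent of $d$ is independent of $\eps$.

\begin{remark}
{\em Our constant $C(k,r)$ comes from Ramsey's theorem and is enormous. We do not match the factor $d^{O(k)}$ of~\cite{DKMRT26}, whose bound remains better for Gaussian inputs when $\eps$ is large. Some growth of the exponent is unavoidable for Statistical Query algorithms: \cite{DKMRT26} prove a $d^{\Omega(k)}$ lower bound, and $\mathcal F_{k,r}$ contains all parities of $kr$ bits.}
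\end{remark}

\paragraph{Technical contributions.} Write $Q=q_1q_2\cdots q_k$. The proof has three new components.
\begin{enumerate}[leftmargin=*]
\item \emph{A certificate for high degree.} On a combinatorial cube where $Q$ is nearly constant, $f$ has bounded degree (Theorem~\ref{thm:cert}). No factorization or genericity assumption is involved.
\item \emph{Regression for adaptive resampling operators.} We pack cubes into a random grid by a data-dependent rule (Theorem~\ref{thm:pack}). Whatever the rule does, the large eigenvalues of the associated operator are captured by polynomially many samplable features (Section~\ref{sec:reg}).
\item \emph{A separation oracle from single labels.} We turn the errors of this regression into a linear inequality that the candidate violates and $Q$ satisfies (Lemma~\ref{lem:cut}). It can be estimated although at most one vertex of each cube has a known label.
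\end{enumerate}

\subsection{Technical Overview}

\paragraph{From Boundaries to Cubes.}
In Gaussian space, $Q$ is useful because it vanishes wherever $f$ jumps. A discrete space need not contain any point near such a boundary. We work instead with cubes, obtained from a point by switching $s=O(1)$ disjoint blocks of coordinates between two values each. Polynomials keep their degree on a cube. If $Q$ is nearly constant there, $f$ need not be constant, since two factors may change sign together. We show, however, that $f$ then has bounded degree. Consequently the alternating sum of $fQ$ over the cube is zero.

\paragraph{Cubes Adapted to a Candidate.}
Write $Q=\ip{w}{\phi}$ in terms of a vector $\phi$ of polynomial features, and let a positive semidefinite matrix $A$ of trace one be a guess for $ww^\top$. Call a cube \emph{flat} if $A^{1/2}\phi$ has small relative variance on it. Every cube of large constant dimension $n$ has a flat face, and every dense subset of a large grid contains an $n$-dimensional cube. Hence a maximal family of disjoint flat cubes covers almost all of a random grid of polynomial size. This family defines an operator $L$, which predicts the value at a point from the other vertices of its cube.

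\paragraph{Regression with a Constant-Factor Guarantee.}
The operator $L$ depends on the data in a complicated way, but each step resamples a block of a \emph{random} partition. We use only this fact. An interpolation argument shows that a constant power of $L$ is close in norm to a combination of paths that leave only $O(1)$ coordinates untouched. Such paths give explicit features, and these fit any function $g$ with error $O(\|g-Lg\|)$. The hidden constant is absolute, so we may choose the flatness threshold afterwards.

\paragraph{Improving the Candidate.}
We regress the vector-valued function $f\phi$ on these features. In the direction $w$, the residual is charged to cubes on which $f$ has high degree, and there $Q$ has large relative variance. In the direction $A$, all cubes have tiny relative variance by construction. A large prediction error therefore separates $A$ from $ww^\top$. Online gradient descent then finds a candidate whose error, weighted by $\phi^\top A\phi$, is small.

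\paragraph{Removing Anti-Concentration.}
The weighted guarantee is informative only where $\phi^\top A\phi$ is not tiny. After a Forster transform this holds on an inverse-polynomial fraction of the unclassified points. We classify those points and repeat. The remaining region is described by polynomial inequalities and never refers to earlier regressors, so the costs of the rounds add rather than multiply.

\paragraph{Extensions and Open Problems.}
It would be interesting to reduce $C(k,r)$ to $O(kr)$, to obtain a proper learner, and to tolerate label noise of constant rate. Our cubes need independent coordinates, so general logconcave distributions are not covered.

\subsection{Related Work}

\paragraph{Functions of halfspaces and PTFs.}
For halfspaces under Gaussian inputs, moment methods give polynomial time for fixed $k$~\cite{Vem10,DKS18}. For functions of $k$ halfspaces under product distributions on the cube, Gopalan, Klivans and Meka~\cite{GKM12} achieve time $O((dk/\eps)^{k+1})$ with membership queries. For PTFs of higher degree, sensitivity bounds~\cite{DHK10,OAI26} feed into polynomial regression, but even the optimal bound leaves an exponent polynomial in $1/\eps$. The closest work to ours is~\cite{DKMRT26}.

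\paragraph{Polynomials that vanish on the boundary.}
The product $Q$ underlies the certificate polynomials of~\cite{DKMRT26}. Lasserre and Putinar~\cite{LP15} recover algebraic boundaries from exact moments. V\'ari-Kakas and Wiedmer~\cite{VW26} use such a polynomial to estimate truncated Gaussians in polynomial time, without learning the set. All three rely on integration by parts.

\paragraph{Borrowed ideas.}
Rounding to a sampled grid follows Harms and Yoshida~\cite{HY22}. The existence of boxes in dense sets is due to Erd\H{o}s~\cite{Erd64}, and symmetrization to Minsky and Papert~\cite{MP69}. Our interpolation in the size of an intersection is inspired by Razborov~\cite{Raz03}. Sampling features from an integral representation is the method of Rahimi and Recht~\cite{RR07}. Alternating Forster transforms with partial classifiers is the scheme of~\cite{DKT21,DTK23}.

\paragraph{AI Disclosure.} This manuscript, including its proofs, was produced by an AI system.

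\paragraph{Organization of the Paper.}
Section~\ref{sec:prelim} collects tools and reduces to finite alphabets. Section~\ref{sec:cert} proves the certificate theorem, Section~\ref{sec:pack} constructs the cubes, and Section~\ref{sec:reg} gives the regression guarantee. Section~\ref{sec:cut} builds the separation oracle, and Section~\ref{sec:final} completes the algorithm.

\section{Preliminaries and Notations}\label{sec:prelim}

\paragraph{Notations.}
The integers $k,r$ are fixed. Constants, $O(\cdot)$ notation and the degrees of polynomial bounds may depend on them. Put $D=kr$ and $N=\binom{d+D}{D}$, and let $\Phi(x)\in\R^N$ list all monomials of degree at most $D$. For functions, $\|\cdot\|$ is the $L_2(\mu)$ norm, and for operators it is the operator norm. For matrices, $\ip AB=\mathrm{tr}(A^\top B)$. Let $\mathcal A$ be the set of positive semidefinite matrices of trace one, of the relevant size.

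Running time counts operations on real numbers. Arithmetic, comparisons, square roots and reading off the binary exponent have unit cost, and symmetric matrices can be diagonalized in polynomial time.

\paragraph{Cubes.}
Take $x,x'\in\R^d$ and disjoint, possibly empty, blocks $B_1,\dots,B_\ell\subseteq[d]$. They define an \emph{$\ell$-cube} $c=(x_\omega)_{\omega\in\{0,1\}^\ell}$, where $x_\omega$ agrees with $x'$ on $\bigcup_{j:\omega_j=1}B_j$ and with $x$ elsewhere. Vertices may coincide. The \emph{degree of $g$ on $c$} is the degree of the multilinear polynomial $\omega\mapsto g(x_\omega)$. Since $x_\omega$ is affine in $\omega$, a polynomial of degree $t$ has degree at most $t$ on every cube. We write $\E_c$ and $\Var_c$ for the mean and variance over a uniform $\omega$, and
\[
 \Delta_cg=\sum_{\omega}(-1)^{|\omega|}g(x_\omega).
\]
Then $(\Delta_cg)^2\le4^\ell\,\E_c[g^2]$, and $\Delta_cg=0$ if $g$ has degree less than $\ell$ on $c$.

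\paragraph{Standard tools.}
Besides Ramsey's theorem and uniform convergence for VC classes, we use three results.

\begin{fact}[\cite{Hua19}]\label{fact:huang}
If a Boolean function on $\{0,1\}^\ell$ has at most $t$ sensitive coordinates at every point, then its degree is at most $t^2$.
\end{fact}

\begin{fact}[Forster transform \cite{DTK23}; see {\cite[Theorem 8]{APS26}}]\label{fact:forster}
Given a finite multiset $X\subseteq\R^N\setminus\{0\}$, one can find, in time polynomial in $|X|$ and $N$ and with high probability, a subspace $\mathcal V\ne\{0\}$ and an invertible linear map $\Gamma:\mathcal V\to\mathcal V$ such that $|X\cap\mathcal V|\ge|X|\dim(\mathcal V)/N$ and
\[
 \frac1{|X\cap\mathcal V|}\sum_{v\in X\cap\mathcal V}\frac{(\Gamma v)(\Gamma v)^\top}{\|\Gamma v\|^2}\succeq\frac{I_{\mathcal V}}{2\dim(\mathcal V)}.
\]
\end{fact}
The conclusion can be checked, so repetition amplifies the success probability.

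\begin{fact}[Online gradient descent \cite{Zin03}]\label{fact:ogd}
Let $\Psi_1,\dots,\Psi_{t_0}$ be arbitrary symmetric matrices with $\|\Psi_t\|_F\le B$. Let $A_1\in\mathcal A$, and let $A_{t+1}$ be the Euclidean projection of $A_t-\Psi_t/(B\sqrt{t_0})$ onto $\mathcal A$. Then $\frac1{t_0}\sum_t\ip{A_t-A^*}{\Psi_t}\le2B/\sqrt{t_0}$ for every $A^*\in\mathcal A$.
\end{fact}

\paragraph{Reduction to finite alphabets.}
Draw $m_0$ points from $\mu$, and let $\Omega_i$ be the set of their $i$-th coordinates. Let $\rd(x)$ round each $x_i$ down to the nearest element of $\Omega_i$, or to $\min\Omega_i$ if there is none. Then $\rd(x)$ has a product distribution on $\Omega=\prod_i\Omega_i$.

\begin{lemma}\label{lem:round}
With probability at least $0.998$ over the $m_0$ points, both of the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\Pr_{x\sim\mu}[f(\rd(x))\ne f(x)]\le1000\,d(2D+1)/m_0$.
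\item For every $i$, each element of $\Omega_i$ equals $\rd(x)_i$ with probability at least $p_0=1/(1000\,d\,m_0^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Round the coordinates one at a time. To analyze step $i$, condition on all other coordinates of $x$ and of the $m_0$ points. The resulting line splits into at most $2D+1$ intervals, some of them single points, on which $f$ is constant. The label can change only if, among the $m_0+1$ independent $i$-th coordinates, $x_i$ is the unique smallest one in its interval. By symmetry this has probability at most $(2D+1)/(m_0+1)$. Summing over $i$ and applying Markov's inequality gives (i) with probability $0.999$.

An element $v\in\Omega_i$ receives mass at least $\mu_i([v,v'))$, where $v'$ is the next element of $\Omega_i\cup\{\infty\}$. For fixed $v'$, the set $\{v<v':\mu_i([v,v'))\le p_0\}$ has $\mu_i$-mass at most $p_0$. For each $i$, there are $m_0$ choices for the point supplying $v$ and $m_0$ choices for $v'$ (another point or $\infty$). A union bound gives (ii) with probability $0.999$.
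\end{proof}

\paragraph{Standing assumptions.}
In Sections~\ref{sec:cert}--\ref{sec:cut}, $\mu$ is a product distribution on a finite set $\Omega=\prod_i\Omega_i$, and every value of every coordinate has probability at least $p_0$. We are given $\tau\in(0,1/3]$ and examples $(x,y)$ with $x\sim\mu$ and $\Pr[y\ne f(x)]\le\tau^2$. Adding a tiny positive constant to each $q_i$ changes no sign on $\Omega$. So we assume that
\[
 Q=q_1\cdots q_k\quad\text{has no zero on }\Omega .
\]

\section{A Certificate Polynomial for High-Degree Cubes}\label{sec:cert}

This section shows that $Q$ detects every cube on which $f$ is complicated.

\begin{theorem}\label{thm:cert}
There are constants $s_0$ and $C_0\ge1$ such that, with $s=s_0+D+1$, the following holds. If $f$ has degree greater than $s_0$ on an $s$-cube $c$ in $\Omega$, then $\E_c[Q^2]\le C_0\Var_c[Q]$.
\end{theorem}

The reason is that a univariate polynomial with a polynomial inverse is constant. Ramsey's theorem lets us carry this over to approximate inverses on the cube.

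\begin{lemma}\label{lem:unit}
There are an integer $\ell_0$ and a number $\eta_0\in(0,1)$, depending only on $D$, such that no functions $a,b:\{0,1\}^{\ell_0}\to\R$ of degree at most $D$ satisfy
\begin{equation}\label{eq:unit}
 |ab-1|\le\eta_0\ \text{everywhere},\qquad a(0)=1,\qquad a(e_i)<0\ \text{ for all }i .
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Then for each $j\ge2$ there are pairs satisfying \eqref{eq:unit} with $\eta_0=1/j$ in arbitrarily high dimension. Color each point $\omega$ of Hamming weight at most $4D$ by $\lfloor j\arctan a(\omega)\rfloor$. The number of colors does not depend on the dimension. By Ramsey's theorem, applied once for each weight, there are $4D$ coordinates such that the color of a point supported on them depends only on its weight.

Setting the other coordinates to zero gives $a_j,b_j$ on $\{0,1\}^{4D}$ that satisfy \eqref{eq:unit} with $\eta_0=1/j$, and such that $\arctan a_j$ varies by at most $1/j$ on each Hamming layer. Along a subsequence, $a_j$ converges at every point of layer $t$ to a common limit $\alpha_t\in[-\infty,\infty]$, for $t=0,\dots,4D$.

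Let $\bar a_j(t)$ and $\bar b_j(t)$ be the averages of $a_j$ and $b_j$ over layer $t$. These are polynomials in $t$ of degree at most $D$, with $\bar a_j(0)=1$ and $\bar b_j(0)\to1$. If $\alpha_t=0$ then $\bar a_j(t)\to0$. By interpolation this happens for at most $D$ values of $t$. If $\alpha_t=\pm\infty$ then $\bar b_j(t)\to0$, which likewise happens for at most $D$ values.

On the remaining layers, of which there are at least $2D+1$, we have $\bar a_j(t)\to\alpha_t$ and $\bar b_j(t)\to1/\alpha_t$. Hence $\bar a_j$ and $\bar b_j$ converge coefficientwise to polynomials $\bar a$ and $\bar b$. The polynomial $\bar a\bar b-1$ has degree at most $2D$ and at least $2D+1$ roots, so it is zero. Thus $\bar a$ is the constant $\bar a(0)=1$. This contradicts $\bar a_j(1)<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $s_0=(k\ell_0)^2$ and $C_0=1+2^s/\eta_0^2$. Suppose that $\E_c[Q^2]>C_0\Var_c[Q]$, and put $\bar Q=\E_c[Q]$. Then $\bar Q^2>(C_0-1)\Var_c[Q]\ge0$. At every vertex,
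\[
 (Q-\bar Q)^2\le2^s\,\Var_c[Q]\le\eta_0^2\,\bar Q^2 .
\]
If $\sign\,q_i$ had $\ell_0$ sensitive directions at a vertex $x$, then $a=q_i/q_i(x)$ and $b=q_i(x)\prod_{j\ne i}q_j/\bar Q$ would satisfy \eqref{eq:unit} on the face through $x$ spanned by those directions. So $f$ has at most $k\ell_0$ sensitive directions at every vertex of $c$. By Fact~\ref{fact:huang}, its degree on $c$ is at most $s_0$.
\end{proof}

We now fix the remaining constants:
\begin{equation}\label{eq:const}
 C_1=242\cdot16^s\,C_0,\qquad \eta=1/C_1,\qquad n=\lceil sD/\eta\rceil .
\end{equation}

\section{Packing Flat Cubes}\label{sec:pack}

We first describe the objects on which one round of the algorithm operates.

\begin{definition}[Chart]\label{def:chart}
A \emph{chart} consists of a set $R\subseteq\Omega$, given by a membership test, and an explicit polynomial map $P:\Omega\to\R^{N'}$ of degree at most $D$, with $N'\le N$. We require that on $R$ the map $P$ has no zero and $Q=\lambda\ip wP$, for some unknown $\lambda>0$ and unit vector $w$.

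The \emph{level} of $x\in R$ is $j(x)=\lceil\log_2\|P(x)\|\rceil$. We put $\phi(x)=2^{-j(x)}P(x)$ for $x\in R$, and $\phi(x)=0$ otherwise.
\end{definition}

Thus $1/2<\|\phi(x)\|\le1$ on $R$. Among the points of one level, $\phi$ is a polynomial map of degree at most $D$, and $\ip w\phi$ is a fixed positive multiple of $Q$.

Fix a chart and a candidate $A\in\mathcal A$. Until the end of Section~\ref{sec:cut}, \emph{polynomial} bounds are polynomial in $d$, $1/p_0$, $1/\tau$, the inverse $1/\delta$ of the failure probability, and the cost of the membership test. For a cube $c$, let
\[
 M_c=\E_c[\phi\phi^\top],\qquad V_c=M_c-\E_c[\phi]\,\E_c[\phi]^\top .
\]
An $s$-cube is \emph{flat} if its vertices lie in $R$, have a common level, and satisfy $\ip A{V_c}\le\eta\ip A{M_c}$.

\paragraph{The random cube.}
Let $m$ be an integer, chosen below. Choose $\pi:[d]\to[n]$ uniformly at random. For $j\in[n]$ and $l\in[m]$, let $Y_{j,l}$ be an independent sample of the coordinates in the block $\pi^{-1}(j)$. Each \emph{position} $a\in[m]^n$ gives a point $x(a)$, equal to $Y_{j,a_j}$ on block $j$. An \emph{$\ell$-box} is a set of positions that is a product of $\ell$ two-element sets and $n-\ell$ singletons. Its points form an $\ell$-cube.

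Go through the $s$-boxes in a fixed order. \emph{Keep} a box if its cube is flat and the box is disjoint from all boxes kept so far. Finally, choose a uniform position $a$, and call $x=x(a)$ the \emph{root}. If $a$ lies in a kept box, let $c$ be the cube of that box, indexed so that $x_0=x$. Otherwise let $c=\bot$. We write $\Es[X]=\E[X\,\one\{c\ne\bot\}]$.

\begin{theorem}\label{thm:pack}
For a suitable polynomially bounded $m$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The root has law $\mu$ and is independent of $\pi$. Given the root, $c$ can be sampled in polynomial time, using random choices and unlabeled examples drawn in advance.
\item Given the grid and the kept box containing $a$, the position $a$ is uniform in that box.
\item $\Pr[x\in R\text{ and }c=\bot]\le\tau$.
\end{enumerate}
\end{theorem}

The proof needs two lemmas.

\begin{lemma}\label{lem:levels}
The points of $R$ have at most $\Lambda=3(1+d/p_0)^{3D}$ distinct levels.
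\end{lemma}

\begin{proof}
Let $\chi(x)\in\{0,1\}^{N_1}$ list the indicators of all assignments to at most $D$ coordinates, including the empty assignment. Then $N_1\le(1+d/p_0)^D$, and $P$ is a linear function of $\chi$. List the points of $\Omega$ in nondecreasing order of $\|P\|$, and mark $x$ if $\chi(x)$ is not spanned by the earlier vectors. At most $N_1$ points are marked.

Given $x$, let $x^*$ be the last marked point that does not come after $x$. Then $\chi(x)$ is a linear combination of the marked vectors up to $\chi(x^*)$. By Cramer's rule, the coefficients have absolute value at most $N_1!$. Hence $\|P(x^*)\|\le\|P(x)\|\le N_1\cdot N_1!\,\|P(x^*)\|$. Each marked point therefore accounts for at most $N_1^2+2$ levels.
\end{proof}

\begin{lemma}\label{lem:face}
An $n$-cube whose vertices lie in $R$ and have a common level has a flat $s$-dimensional face.
\end{lemma}

\begin{proof}
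On this cube, $v=A^{1/2}\phi$ has degree at most $D$. Let $\hat v(U)$, for $U\subseteq[n]$, be its Fourier coefficients. Choose an $s$-dimensional face $c$ uniformly at random, and let $I$ be its set of directions. Then $\E\ip A{M_c}=\sum_U\|\hat v(U)\|^2$, while
\[
 \E\ip A{V_c}=\sum_U\Pr[U\cap I\ne\emptyset]\,\|\hat v(U)\|^2\le\frac{sD}n\sum_U\|\hat v(U)\|^2 .
\]
As $sD/n\le\eta$, some face is flat.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
Take $m=\lceil n(\Lambda/\tau)^{2^n}\rceil$. Since $\mu$ is a product, $x(a)$ has law $\mu$ given $\pi$ and $a$. To condition on $x(a)=x$, draw $\pi$, $a$ and the grid, and overwrite each $Y_{j,a_j}$ with the corresponding block of $x$. This proves (i). Part (ii) holds because $a$ is independent of the grid.

For (iii), fix the grid and a level. Let $E$ be the set of positions that lie in no kept box and whose points are in $R$ and have this level. Let $\alpha=|E|/m^n$. By Lemma~\ref{lem:face} and the maximality of the kept family, $E$ contains no $n$-box. For independent uniform $a^0,a^1\in[m]^n$, applying Cauchy--Schwarz once in each coordinate gives
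\[
 \Pr\big[(a_1^{\omega_1},\dots,a_n^{\omega_n})\in E\ \text{ for all }\omega\in\{0,1\}^n\big]\ge\alpha^{2^n}.
\]
This event requires $a_j^0=a_j^1$ for some $j$. So $\alpha^{2^n}\le n/m$, and $\alpha\le\tau/\Lambda$. Now sum over the levels.
\end{proof}

\paragraph{The resampling operator.}
Define an operator on $L_2(\mu)$ by
\[
 (Lg)(x)=\E\Big[\one\{c\ne\bot\}\sum_{\omega\ne0}(-1)^{|\omega|+1}g(x_\omega)\ \Big|\ x\Big].
\]
Then $(g-Lg)(x)=\E[\one\{c=\bot\}g(x)+\one\{c\ne\bot\}\Delta_cg\mid x]$. If $|g|\le1$ and $g$ vanishes outside $R$, then Jensen's inequality and Theorem~\ref{thm:pack}(iii) give
\begin{equation}\label{eq:harm}
 \|g-Lg\|^2\le\Es[(\Delta_cg)^2]+\tau .
\end{equation}
For $B\subseteq[d]$, let $x[B\leftarrow z]$ denote $x$ with its coordinates in $B$ replaced by those of $z$.

\begin{lemma}\label{lem:L}
We have $L=\sum_U(-1)^{|U|+1}\,\E_\pi[K_{\pi,U}]$, summed over $U\subseteq[n]$ with $1\le|U|\le s$, where each $K_{\pi,U}$ is self-adjoint and has norm at most one. Moreover,
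\begin{equation}\label{eq:W}
 (K_{\pi,U}g)(x)=\E\big[W_{\pi,U}(x,z)\;g(x[\pi^{-1}(U)\leftarrow z])\big].
\end{equation}
Here $z\sim\mu$, and $W_{\pi,U}(x,z)\in[0,m^s]$ is computable in polynomial time from $x$, $z$ and independent randomness.
\end{lemma}

\begin{proof}
Call two positions \emph{$U$-partners} if they lie in the same kept box and differ exactly in the coordinates in $U$. Each position has at most one $U$-partner. Let $(K_{\pi,U}g)(x)$ be the expectation, given $\pi$ and $x(a)=x$, of $g(x(a'))$, where $a'$ is the $U$-partner of $a$; use the value $0$ if there is none. The formula for $L$ follows because the root is independent of $\pi$. Also,
\[
 \ip{g'}{K_{\pi,U}g}=\E_Y\Big[m^{-n}\sum_{(a,a')\text{ $U$-partners}}g'(x(a))\,g(x(a'))\Big].
\]
This is symmetric in $g,g'$, and at most $\|g\|\|g'\|$ by Cauchy--Schwarz.

For \eqref{eq:W}, choose $a$ uniformly, and choose $a'$ uniformly among the $(m-1)^{|U|}$ positions that differ from $a$ exactly on $U$. Draw a grid. Overwrite $Y_{j,a_j}$ with block $j$ of $x$ for all $j$, and $Y_{j,a'_j}$ with block $j$ of $z$ for $j\in U$. Let $W_{\pi,U}(x,z)$ be $(m-1)^{|U|}$ if $a,a'$ are $U$-partners in this grid, and $0$ otherwise.
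\end{proof}

\section{Regression via Random Resampling Features}\label{sec:reg}

The goal of this section is the following guarantee. What matters is that the factor $24$ does not depend on $n$ or $\eta$.

\begin{theorem}\label{thm:reg}
Let $g_w=f\ip w\phi$. Given a chart and $A\in\mathcal A$, one can compute in polynomial time a function $G:\Omega\to\R^{N'}$ that is polynomially bounded and can be evaluated in polynomial time. With probability at least $1-\delta$, it satisfies $\E\|G(x)\|^2\le4$ and
\[
 \E\big[\ip w{f\phi-G}^2\big]\le24\,\Es[(\Delta_cg_w)^2]+42\tau .
\]
\end{theorem}

A \emph{random feature} is a polynomially bounded random function $\psi:\Omega\to\R$ determined by a seed. The seed must be samplable in polynomial time from unlabeled examples, and $\psi(x)$ must be computable in polynomial time from the seed and $x$. Put $T=L^{4n}$. We first approximate $T$ to constant accuracy using random features, and then amplify the accuracy.

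\begin{lemma}\label{lem:lowrank}
There are an operator $S$ with $\|T-S\|\le2^{-4n-1}$ and a random feature $\psi_0$ with the following property. For every $u\in L_2(\mu)$ there is a real function $\beta_u$ of the seed such that $Su=\E[\beta_u\psi_0]$, and $\E[\beta_u^2]$ is at most $\|u\|^2$ times a polynomial.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:L}, $T$ is a signed sum of at most $2^{4n^2}$ terms of the form
\[
 \E[K_{\pi_1,U_1}\cdots K_{\pi_{4n},U_{4n}}],
\]
with fixed $U_1,\dots,U_{4n}$ and independent $\pi_1,\dots,\pi_{4n}$. Let $J=4n^2+4n+1$. It suffices to approximate each term within $2^{-J}$.

\emph{Step 1: Interpolating the overlap of the two halves.}
Fix a term. Let $F$ be the set of $i\in[d]$ with $\pi_j(i)\ne\min U_j$ for all $j\le2n$. Define $F'$ in the same way using the indices $j>2n$. These sets are independent, and each contains every coordinate independently with probability $p=(1-1/n)^{2n}\le1/4$. Let $B(F)$ be the conditional expectation of the product of the first $2n$ operators given $F$. Let $B'(F')$ be that of the last $2n$ given $F'$. Both have norm at most one, and our term equals $\E[B(F)B'(F')]$.

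For $t\in\mathbb C$, define a measure $\gamma_t$ on $\{0,1\}^2$ by
\[
 \gamma_t(1,1)=t,\qquad\gamma_t(1,0)=\gamma_t(0,1)=p-t,\qquad\gamma_t(0,0)=1-2p+t .
\]
Identify sets with their indicator vectors, and put
\[
 \Theta(t)=\sum_{F,F'}\gamma_t^{\otimes d}(F,F')\,B(F)B'(F')=\sum_{j\ge0}t^j\,\Theta_j .
\]
Our term is $\Theta(p^2)$. Let $\chi(a)=(a-p)/\sqrt{p(1-p)}$ and $\theta=(t-p^2)/(p(1-p))$. Then $\gamma_t(a,b)=\gamma_{p^2}(a,b)\,(1+\theta\chi(a)\chi(b))$.

For unit vectors $g,g'\in L_2(\mu)$, expand $v(F)=B(F)^*g$ and $v'(F')=B'(F')g'$ in the $p$-biased Fourier basis $\prod_{i\in I}\chi(F_i)$. The coefficients lie in $L_2(\mu)$, and
\[
 \ip g{\Theta(t)g'}=\sum_{I\subseteq[d]}\theta^{|I|}\,\ip{\hat v(I)}{\hat v'(I)} .
\]
By Cauchy--Schwarz and Parseval, this has modulus at most one when $|\theta|\le1$. If $|t|\le2p^2$, then $|\theta|\le3p/(1-p)\le1$. Cauchy's estimate on this disk gives $\|\Theta_j\|\le(2p^2)^{-j}$. Therefore
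\[
 \Big\|\Theta(p^2)-\sum_{j\le J}p^{2j}\Theta_j\Big\|\le\sum_{j>J}2^{-j}=2^{-J}.
\]
Let $S$ be the signed sum of these truncations over all terms.

\emph{Step 2: The truncation leaves few coordinates untouched.}
Write $\gamma_t=\gamma_0+t\dot\gamma$, where $\dot\gamma(a,b)=(-1)^{a+b}$. Note that $\gamma_0$ is a probability distribution with $\gamma_0(1,1)=0$. The coefficient $\Theta_j$ is obtained by using $\dot\gamma$ on some $j$ coordinates and $\gamma_0$ on the others. So it integrates $B(F)B'(F')$ against a signed measure of total variation at most $(4d)^j$, supported on pairs with $|F\cap F'|\le j$.

We can sample a term, an order $j\le J$, the $j$ special coordinates and the pair $(F,F')$, recording a signed weight. We can then sample the $\pi_j$ given $(F,F')$, one coordinate at a time. This gives
\[
 S=\E\big[\xi\,K_{\pi_1,U_1}\cdots K_{\pi_{4n},U_{4n}}\big]
\]
for a samplable tuple $(\xi,\pi_1,U_1,\dots,\pi_{4n},U_{4n})$ with $|\xi|=O(d^J)$. The set
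\[
 Z=\{i:\pi_j(i)\notin U_j\text{ for all }j\}
\]
is contained in $F\cap F'$, so always $|Z|\le J$.

\emph{Step 3: The feature.}
The seed consists of this tuple, independent points $z^0,\dots,z^{4n}\sim\mu$, and independent randomness for each weight in \eqref{eq:W}. For $x\in\Omega$, put $x^0=x$ and $x^j=x^{j-1}[\pi_j^{-1}(U_j)\leftarrow z^j]$. Let $z$ be the endpoint of this path when it starts at $z^0$. Given the tuple, $z$ has law $\mu$. With $\mu_Z$ the marginal of $\mu$ on $Z$, define
\[
 \psi_0(x)=\one\{x_Z=z^0_Z\}\prod_{j=1}^{4n}W_{\pi_j,U_j}(x^{j-1},z^j),
 \qquad
 \beta_u=\frac{\xi\,u(z)}{\mu_Z(z^0_Z)} .
\]
If $x_Z=z_Z^0$, then $x^{4n}=z$. So averaging $\beta_u\psi_0(x)$ over $z^0$ gives $\xi\,u(x^{4n})\prod_jW_{\pi_j,U_j}(x^{j-1},z^j)$. By \eqref{eq:W}, the expectation of this is $(Su)(x)$. Finally, $|\psi_0|\le m^{4ns}$ and $\E[\beta_u^2]=O(d^{2J}p_0^{-2J})\|u\|^2$.
\end{proof}

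\begin{lemma}\label{lem:features}
There are a random feature $\psi$ and a polynomially bounded $\nu$ such that the following holds for every fixed $g$ with $\|g\|\le1$. With probability at least $1-\delta/2$ over independent copies $\psi_1,\dots,\psi_\nu$,
\[
 \min_{\beta\in\R^\nu}\ \Big\|g-\sum_j\beta_j\psi_j\Big\|^2+\|\beta\|_2^2\ \le\ 12\|g-Lg\|^2+6\tau .
\]
\end{lemma}

\begin{proof}
Let $g_1$ be the projection of $g$ onto the eigenspaces of the self-adjoint operator $L$ with eigenvalue at least $1/2$. Then $\|g-g_1\|\le2\|g-Lg\|$. Let $\ell=\lceil\log_2(1/\tau)\rceil$. We can write $g_1=T^\ell u$ with $\|u\|\le2^{4n\ell}$, which is polynomial in $1/\tau$. With $E=T-S$, telescoping gives
\[
 g_1=g_2+E^\ell u,\qquad\text{where}\quad g_2=\sum_{i=0}^{\ell-1}T^iSu_i,\quad u_i=E^{\ell-1-i}u .
\]
Here $\|u_i\|\le\|u\|$ and $\|E^\ell u\|\le2^{-\ell}\le\tau$.

The operator $L$ can be simulated by a weighted walk. From the current point, sample $c$. If $c=\bot$, set the weight to zero. Otherwise move to $x_\omega$ for a uniform $\omega\ne0$, and multiply the weight by $(-1)^{|\omega|+1}(2^s-1)$. By Theorem~\ref{thm:pack}(i), all randomness for the walk can be drawn in advance.

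To define $\psi(x)$, choose $i$ uniformly from $\{0,\dots,\ell-1\}$ and walk $4ni$ steps from $x$. Output the weight times $\psi_0$ at the endpoint, for an independent seed of $\psi_0$. The weight has magnitude at most $2^{4ns\ell}$, so $\psi$ is a random feature. The coefficient $b=\ell\beta_{u_i}$ satisfies $\E[b\psi]=g_2$, and $\E[b^2]$ is polynomially bounded.

Take $\nu$ independent copies $(b_j,\psi_j)$, and put $\beta_j=b_j/\nu$. Then
\[
 \E\Big[\Big\|g_2-\sum_j\beta_j\psi_j\Big\|^2+\|\beta\|_2^2\Big]\le\frac{(1+\sup|\psi|^2)\,\E[b^2]}\nu .
\]
This is at most $\delta\tau/2$ for a polynomial $\nu$. By Markov's inequality, the bracketed quantity is at most $\tau$ with probability $1-\delta/2$. In that event, the objective in the lemma is at most $3(4\|g-Lg\|^2+\tau^2+\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Draw the features, and let $\boldsymbol\psi=(\psi_1,\dots,\psi_\nu)$ and $\Sigma=I+\E[\boldsymbol\psi\boldsymbol\psi^\top]$. The minimizer in Lemma~\ref{lem:features} produces the fit
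\[
 \mathcal Pg=\E[g\boldsymbol\psi]^\top\Sigma^{-1}\boldsymbol\psi .
\]
The operator $\mathcal P$ is linear and has norm at most one. We apply it to vector-valued functions coordinatewise.

Let $G=\hat B\boldsymbol\psi$, where $\hat B$ is the empirical version of $\E[y\phi\boldsymbol\psi^\top]\Sigma^{-1}$. All entries are polynomially bounded, and both $\Sigma$ and its empirical version are at least $I$. So polynomially many examples ensure $\|G-\mathcal P(\bar y\phi)\|\le\tau$ with probability $1-\delta/2$, where $\bar y(x)=\E[y\mid x]$. Since $\|(\bar y-f)\phi\|\le2\tau$, we get $\|G-\mathcal P(f\phi)\|\le3\tau$. In particular $\|G\|\le2$.

By linearity, $\ip w{\mathcal P(f\phi)}=\mathcal Pg_w$. Lemma~\ref{lem:features} applied to $g_w$, together with \eqref{eq:harm}, gives
\[
 \E\big[\ip w{f\phi-G}^2\big]\le2\|g_w-\mathcal Pg_w\|^2+18\tau^2
 \le24\,\Es[(\Delta_cg_w)^2]+36\tau+18\tau^2 .
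\]
Now use $\tau\le1/3$.
\end{proof}

\section{Learning in a Chart through a Separation Oracle}\label{sec:cut}

For $A\in\mathcal A$ and $h:\Omega\to\{\pm1\}$, define
\[
 \kappa_A(x)=\phi(x)^\top A\phi(x),\qquad\err(A,h)=\E\big[\kappa_A\,\one\{h\ne f\}\big].
\]

\begin{theorem}\label{thm:chart}
Given a chart, Algorithm~\ref{alg:chart} runs in polynomial time. With probability at least $1-\delta$, it returns $A\in\mathcal A$ and a polynomial-time computable $h$ with $\err(A,h)=O(\tau)$.
\end{theorem}

Fix $A$, let $G$ satisfy Theorem~\ref{thm:reg}, and put
\begin{equation}\label{eq:h}
 h(x)=\sign\big(\phi(x)^\top AG(x)\big).
\end{equation}
Call an $s$-cube \emph{rough} if $f$ has degree greater than $s_0$ on it. We cannot test roughness, because that would need $2^s$ labels. We therefore bound its indicator from both sides by quantities that are affine in the labels. Let $H$ be the orthogonal projection onto Fourier degrees greater than $s_0$ on $\{0,1\}^s$, and set
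\[
 u_c=\E_c[f\cdot Hh],\qquad e_c=\E_c[\one\{h\ne f\}],\qquad\sigma_c=u_c+2e_c .
\]

\begin{lemma}\label{lem:sandwich}
For every $s$-cube, $u_c\le\one\{c\text{ is rough}\}\le2\cdot4^s\sigma_c$. In particular, $\sigma_c\ge0$.
\end{lemma}

\begin{proof}
We have $u_c=\E_c[Hf\cdot Hh]$. This is at most one, and it is zero unless $c$ is rough. Next,
\[
 \E_c[(Hf)^2]\le\E_c[(Hf-Hh)^2]+2u_c\le4e_c+2u_c=2\sigma_c .
\]
The Fourier coefficients of $f$ on $c$ are multiples of $2^{-s}$, so $\E_c[(Hf)^2]\ge4^{-s}$ when $c$ is rough.
\end{proof}

The separating matrix is
\begin{equation}\label{eq:Psi}
 \Psi=\Es\big[u_cM_c-C_1\sigma_cV_c\big]+5\,\E\big[(f\phi-G)(f\phi-G)^\top\big].
\end{equation}

\begin{lemma}[Separation]\label{lem:cut}
We have $w^\top\Psi w\le210\tau$ and $\ip A\Psi\ge\err(A,h)$.
\end{lemma}

\begin{proof}
\emph{The true product.}
Let $X=\Es[\one\{c\text{ is rough}\}\,w^\top M_cw]$. By Lemma~\ref{lem:sandwich}, $\Es[u_c\,w^\top M_cw]\le X$.

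On a flat cube, $\ip w\phi$ is a fixed positive multiple of $Q$. If the cube is not rough, then $g_w$ has degree at most $s_0+D<s$ on it, so $\Delta_cg_w=0$. On a rough cube, $(\Delta_cg_w)^2\le4^s\,w^\top M_cw$. By Theorem~\ref{thm:reg}, the last term of \eqref{eq:Psi} therefore contributes at most $120\cdot4^sX+210\tau$.

Theorem~\ref{thm:cert} and Lemma~\ref{lem:sandwich} give
\[
 X\le C_0\,\Es\big[\one\{c\text{ is rough}\}\,w^\top V_cw\big]\le2\cdot4^sC_0\,\Es\big[\sigma_c\,w^\top V_cw\big].
\]
By \eqref{eq:const}, it follows that $121\cdot4^sX\le C_1\Es[\sigma_c\,w^\top V_cw]$. Combining these bounds yields $w^\top\Psi w\le210\tau$.

\emph{The candidate.}
Let $c$ be flat, and put $\kappa_c=\ip A{M_c}$ and $v=A^{1/2}\phi$. Flatness gives $\|\E_cv\|^2\ge(1-\eta)\kappa_c\ge0.99\,\kappa_c$. At every vertex it also gives $\|v-\E_cv\|^2\le2^s\eta\,\kappa_c\le\kappa_c/100$. So $\kappa_A=\|v\|^2\ge\kappa_c/2$ at every vertex. By Theorem~\ref{thm:pack}(i) and (ii),
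\[
 \Es[e_c\kappa_c]\le2\,\Es\big[\E_c[\kappa_A\one\{h\ne f\}]\big]\le2\,\err(A,h).
\]
Since $\sigma_c\ge0$ and $C_1\ip A{V_c}\le\kappa_c$,
\[
 \big\langle A,\Es[u_cM_c-C_1\sigma_cV_c]\big\rangle\ge\Es[(u_c-\sigma_c)\kappa_c]=-2\,\Es[e_c\kappa_c]\ge-4\,\err(A,h).
\]
Wherever $h\ne f$, we have $f\,\phi^\top AG\le0$ by \eqref{eq:h}, and hence $(f\phi-G)^\top A(f\phi-G)\ge\kappa_A$. So the last term of \eqref{eq:Psi} contributes at least $5\,\err(A,h)$.
\end{proof}

\begin{lemma}\label{lem:estimate}
We have $\|\Psi\|_F=O(1)$. In polynomial time one can compute a symmetric $\hat\Psi$ such that $\|\hat\Psi-\Psi\|_F=O(\tau)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The first claim follows from $\|\phi(x)\|\le1$ and $\E\|G(x)\|^2\le4$. The matrices $M_c$ and $V_c$ do not depend on which vertex is the root. So by Theorem~\ref{thm:pack}(ii), the expectation \eqref{eq:Psi} is unchanged if we replace $u_c$ by the value of $f\cdot Hh$ at the root, and $e_c$ by the value of $\one\{h\ne f\}$ at the root. After this replacement, $f$ is evaluated only at the root.

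Draw an example $(x,y)$, sample $c$ given $x$, evaluate $h$ and $\phi$ on $c$, and use $y$ in place of $f(x)$. This gives a polynomially bounded estimator of $\Psi$. Its bias in Frobenius norm is $O(\E[\one\{y\ne f\}(1+\|G(x)\|)])=O(\tau)$, by Cauchy--Schwarz. Average polynomially many copies.
\end{proof}

\begin{algorithm}[htbp]
\caption{\textsc{ChartLearning}}\label{alg:chart}
\begin{algorithmic}[1]
\State \textbf{Input:} A chart $(R,P)$, parameters $\tau,\delta$, and sample access.
\State Set $A_1=I/N'$ and $t_0=\lceil\tau^{-2}\rceil$.
\For{$t=1,\dots,t_0$}
\State Compute $G_t$ from Theorem~\ref{thm:reg} for the candidate $A_t$, and define $h_t$ by \eqref{eq:h}.
\State Compute $\hat\Psi_t$ from Lemma~\ref{lem:estimate}, and obtain $A_{t+1}$ by the update of Fact~\ref{fact:ogd}.
\EndFor
\State \textbf{Return} the pair $(A_t,h_t)$ minimizing $\E[\kappa_{A_t}\one\{h_t\ne y\}]$ on a fresh sample.
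\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:chart}]
Run each subroutine on fresh examples with failure probability $\delta/(3t_0)$, and suppose all of them succeed. The vector $w$ is the same in every iteration. By Lemmas~\ref{lem:cut} and~\ref{lem:estimate},
\[
 \err(A_t,h_t)\le\ip{A_t-ww^\top}{\hat\Psi_t}+O(\tau).
\]
As $\|\hat\Psi_t\|_F=O(1)$, Fact~\ref{fact:ogd} shows that the average of the right side over $t$ is $O(\tau)$. A polynomial sample estimates all $t_0$ errors within $\tau+\tau^2$, with probability $1-\delta/3$. So the selected pair has error $O(\tau)$.
\end{proof}

\section{Polynomial-Time Learning through Forster Transforms}\label{sec:final}

We now convert the weighted guarantee of Theorem~\ref{thm:chart} into ordinary classification error.

\begin{theorem}\label{thm:main}
Fix $k,r$. There is a constant $c_0>0$ with the following property. Let $\mu$ be any product distribution on $\R^d$, let $f\in\mathcal F_{k,r}$ and $\eps\in(0,1/2)$, and put $\tau=c_0\eps^2/N^2$. Suppose the examples $(x,y)$ are independent, with $x\sim\mu$ and $\Pr[y\ne f(x)]\le\tau^2/2$. Then Algorithm~\ref{alg:main} uses $(d/\eps)^{O(1)}$ samples and time. With probability at least $0.99$, it outputs a hypothesis $\hat f$, computable in time $(d/\eps)^{O(1)}$, with $\Pr_{x\sim\mu}[\hat f(x)\ne f(x)]\le\eps$.
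\end{theorem}

\begin{algorithm}[htbp]
\caption{\textsc{ProductPTFLearning}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\eps$ and sample access.
\State Build $\rd$ and $\Omega$ from $m_0=\lceil2000\,d(2D+1)/\tau^2\rceil$ points. From now on replace each example $(x,y)$ by $(\rd(x),y)$, and let $\mu$ denote the rounded distribution.
\State Set $R_1=\Omega$ and $t_1=\lceil8N\ln(8/\eps)\rceil$.
\For{$t=1,\dots,t_1$}
\State Estimate $\mu(R_t)$ within $\eps/8$. If the estimate is at most $\eps/4$, exit the loop.
\State Draw a polynomial-size sample $X$ from $\mu$ conditioned on $R_t$.
\State Apply Fact~\ref{fact:forster} to $\Phi(X)$, obtaining $\mathcal V$ and $\Gamma$.
\State Set $R=\{x\in R_t:\Phi(x)\in\mathcal V\}$ and $P=\Gamma\,\mathrm{proj}_{\mathcal V}\Phi$, in orthonormal coordinates of $\mathcal V$.
\State Run \textsc{ChartLearning} on $(R,P)$, obtaining $(A,h_t)$.
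\State Set $Z_t=\{x\in R:P(x)^\top AP(x)\ge\|P(x)\|^2/(4N)\}$ and $R_{t+1}=R_t\setminus Z_t$.
\EndFor
\State \textbf{Return} $\hat f$, where $\hat f(x)=h_t(\rd(x))$ if $\rd(x)\in Z_t$, and $\hat f(x)=1$ if there is no such $t$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
By Lemma~\ref{lem:round}, with probability $0.998$ rounding changes $f$ on mass at most $\tau^2/2$, and $1/p_0=(d/\eps)^{O(1)}$. The standing assumptions then hold for the rounded examples. Give every later randomized step failure probability $1/(1000\,t_1)$, and suppose all steps succeed. In a round that does not exit, $\mu(R_t)\ge\eps/8$, so $X$ can be drawn efficiently by rejection.

\emph{Each round uses a valid chart.}
The vector $\Phi(x)$ contains the constant monomial, so it is nonzero, and $P$ has no zero on $R$. Write $Q=\ip{w_0}\Phi$. On $R$ we have $Q=\ip{\Gamma^{-\top}\mathrm{proj}_{\mathcal V}w_0}{P}$. The vector on the left of this inner product is nonzero, because $R$ is nonempty and $Q$ has no zero. Normalizing it gives $w$ and $\lambda$.

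\emph{Each round is accurate.}
Since $\|\phi(x)\|>1/2$ on $R$, we have $\kappa_A\ge1/(16N)$ on $Z_t$. Theorem~\ref{thm:chart} gives
\[
 \Pr[x\in Z_t\text{ and }h_t(x)\ne f(x)]\le16N\,\err(A,h_t)=O(N\tau).
\]

\emph{Each round makes progress.}
Let $N'=\dim\mathcal V$. The ratio $P^\top AP/\|P\|^2$ lies in $[0,1]$. By Fact~\ref{fact:forster}, its average over $X\cap R$ is at least $1/(2N')$. So it is at least $1/(4N)$ on at least a $1/(4N')$ fraction of $X\cap R$. Since $|X\cap R|\ge|X|N'/N$, the set $Z_t$ contains at least a $1/(4N)$ fraction of $X$.

Inside $R_t$, the set $Z_t$ is cut out by two inequalities that are linear in $\Phi\Phi^\top$; one of them expresses $\Phi\in\mathcal V$. Such sets form a class of VC dimension $O(N^2)$. For $|X|$ polynomial in $N$ and $t_1$, uniform convergence therefore gives $\mu(Z_t)\ge\mu(R_t)/(8N)$, although $Z_t$ depends on $X$.

\emph{Total error.}
If the loop exits early, the unclassified mass is at most $3\eps/8$. Otherwise it is at most $(1-1/(8N))^{t_1}\le\eps/8$. Including the rounding error,
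\[
 \Pr[\hat f\ne f]\le\frac{3\eps}8+O(t_1N\tau)+\frac{\tau^2}2\le\eps
\]
for a sufficiently small $c_0$, since $t_1=O(N/\eps)$.

\emph{Complexity.}
Membership in $R_t$ is decided by at most $2t_1$ explicit quadratic inequalities in $\Phi$, without evaluating any $h_t$. So every chart has a membership test of cost $(d/\eps)^{O(1)}$. By Theorem~\ref{thm:chart}, each round and each evaluation of $h_t$ then costs $(d/\eps)^{O(1)}$, with an exponent that does not depend on $t$. We halt the algorithm if it ever exceeds this bound, which happens only after a failure. The total failure probability is below $0.01$.
\end{proof}

Theorem~\ref{thm:intro} is the noiseless case of Theorem~\ref{thm:main}.

\end{document}
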